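\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\CG}{\mathsf{CPTP}_{n,G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}

\title{Online learning of quantum circuits by rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Raza, Caro, Eisert, and Khatri proved that $n$-qubit channels made of $G$ two-qubit gates can be learned online with regret $\mathcal{O}(L\sqrt{TG\log(Gn)})$ and with $\mathcal{O}(L^2G\log(Gn)/\varepsilon^2)$ mistakes, for convex $L$-Lipschitz losses. Their proof is non-constructive and rests on a sequential version of Dudley's entropy integral. We give an elementary proof of the same bounds. Rounding the gates at random to a grid of mesh $1/(256G)$ shows that every $G$-gate channel is exactly a convex combination of maps from one fixed list. The list has $(Gn)^{\mathcal{O}(G)}$ members, each of diamond norm at most $\e$. A single run of multiplicative weights on this list then proves the theorem, with hypotheses that are themselves $G$-gate channels. The argument needs no minimax theorem, no Rademacher complexity, and no chaining.
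\end{abstract}

\section{Introduction}

An experimenter who probes an unknown quantum device often chooses each experiment in the light of the previous ones. Online learning asks whether the outcomes can be predicted even when this choice is adversarial. For $n$-qubit states they can, with a number of mistakes linear in $n$~\cite{ACHKN}. For general channels, exponentially many mistakes are unavoidable. The main result of Raza, Caro, Eisert, and Khatri~\cite{RCEK} is that learnability returns once the channel is known to have a small circuit.

Ref.~\cite{RCEK} treats two kinds of channel classes by two different methods. Mixtures of finitely many known channels are handled by multiplicative weights. Channels of bounded gate complexity form a continuous, non-convex family, and are handled by the general theory of sequential complexities~\cite{RST1,RST2}. In this work we show that the first method suffices for both, provided the known maps being mixed are allowed to be unphysical.

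\subsection{Statement of the problem}\label{sec:problem}

Let $n\geq2$ and $G\geq1$. A \emph{layout} is a sequence of $G$ pairs out of $n$ qubits, and a \emph{circuit} is a layout with an arbitrary two-qubit channel on each pair. The class $\CG$ consists of the channels implemented by circuits. Shorter circuits are included by padding with identity gates.

A \emph{test} $x=(\rho,M)$ consists of a state $\rho$ and an effect $0\leq M\leq I$, both on the $n$ qubits and a finite reference system $R$. For a linear map $\cA$ on $n$-qubit operators, put
\begin{equation}
 f_{\cA}(x)=\Tr[M(\id_R\otimes\cA)(\rho)].
\end{equation}
This is linear in $\cA$, and for a channel it is the probability of passing the test.

We use the order of play of Ref.~\cite[Section~1.1]{RCEK}. In round $t$, the adversary announces a test $x_t$, the learner outputs a hypothesis $\cN^{(t)}\in\CG$, and the adversary reveals a convex $L$-Lipschitz loss $\ell_t:[0,1]\to\mathbb{R}$. The usual example is $\ell_t(y)=|y-b_t|$. The \emph{regret} is
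\begin{equation}
 R_T=\sum_{t=1}^T\ell_t(f_{\cN^{(t)}}(x_t))-\min_{\cN\in\CG}\sum_{t=1}^T\ell_t(f_{\cN}(x_t)).
\end{equation}
Round $t$ is an \emph{$\varepsilon$-mistake} if the learner's loss exceeds $\varepsilon$. Mistakes are counted in the \emph{realizable} setting, where some fixed channel in $\CG$ has loss at most $\varepsilon/3$ in every round.\footnote{For the absolute loss, this says that $b_t$ is within $\varepsilon/3$ of the true value, as in Ref.~\cite{RCEK}. For other losses, it is the property used in the proof of Lemma~12 there. Accuracy of $b_t$ alone would not do: with $\ell_t(y)=4|y-b_t|$ and true value $1/2$, one of $b_t=1/2\pm\varepsilon/3$ forces a mistake in every round.}

\subsection{Overview of the main results}

We reprove Theorem~1 of Ref.~\cite{RCEK}, whose formal versions are Theorem~20 and Corollary~21 there.

\begin{theorem}[Online learning of $G$-gate channels---informal]\label{thm:main}
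There are deterministic learners with hypotheses in $\CG$ that achieve regret $\mathcal{O}(L\sqrt{TG\log(Gn)})$ and, in the realizable setting, make $\mathcal{O}(L^2G\log(Gn)/\varepsilon^2)$ many $\varepsilon$-mistakes.
\end{theorem}

Theorem~\ref{thm:regret} and Corollary~\ref{cor:mistakes} give these bounds with explicit constants. As in Ref.~\cite{RCEK}, computational efficiency is not claimed.

Section~2.2 of Ref.~\cite{RCEK} can also be read as asking for the hypothesis before the test is announced, and a footnote there permits randomized learners judged by their expected loss. Section~\ref{sec:order} covers this reading. For deterministic learners the regret bound then fails. For randomized learners both bounds hold, by a short instance of a known chaining scheme. The proof of Theorem~\ref{thm:main} does not use that section.

\subsection{Related work}

\paragraph{Online learning of quantum objects.}
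The original proof of Theorem~\ref{thm:main} combines diamond-norm covering numbers~\cite{Caro} with the regret bound of Rakhlin, Sridharan, and Tewari~\cite{RST1,RST2}. That bound is obtained through a minimax theorem, sequential symmetrization, and chaining on trees. Regret bounds for general channels and other quantum objects appear in Ref.~\cite{BGGSZ}. For processes with finite memory, Wang~\cite{Wang} bounds mistakes by predicting the median over the surviving members of a net. Such a halving argument has a better dependence on $\varepsilon$, but gives no regret bound. Wang also uses the fact that classical processes are exact mixtures of finitely many deterministic ones. Lemma~\ref{lem:rounding} can be seen as a quantum substitute for that fact.

\paragraph{Classical online learning.}
Chaining can be made algorithmic~\cite{CL99,GG,CGGG}, using a hierarchy of nets with learners at every scale. We need only the Hedge algorithm~\cite{FS,CL06} applied to linearized losses, as in exponentiated gradient~\cite{KW} and in the treatment of mixtures in Ref.~\cite{RCEK}. Our handling of out-of-range predictions is a one-dimensional version of the constraint reduction of Cutkosky and Orabona~\cite{CO}.

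\paragraph{Discretizing circuits.}
Koczor, Morton, and Benjamin~\cite{KMB} write circuits with continuous rotation angles exactly as signed mixtures of circuits with discrete angles. Bu et al.~\cite{Bu} use signed decompositions of gates to compare Rademacher complexities of circuit classes. That one net of mesh about $1/G$ controls a $G$-linear form is familiar from bounds on random tensors~\cite{TS}. Our rounding lemma is a relative of these ideas. To our knowledge, it has not been observed that such a decomposition yields Theorem~\ref{thm:main}.

\subsection{Techniques and proof overview}

The obvious approach is to run Hedge on a $\beta$-net of $\CG$. This gives regret of order
\[
 L\beta T+L\sqrt{TG\log(Gn/\beta)}.
\]
The first term forces $\beta$ to shrink with $T$, which puts an unwanted $\log T$ under the square root. Chaining is the standard way to remove it.

We instead eliminate the first term. A circuit is linear in each gate, so independent unbiased rounding of the gates has no effect at all on average. The grid therefore does not have to approximate the circuit well. It only has to keep the rounded circuit bounded, and an error of $1/G$ per gate does so because $(1+1/G)^G\leq\e$. Hedge then competes with all mixtures of rounded circuits, and so with all of $\CG$. Finally, the values that circuits take on a given test fill an interval, so each prediction can be replaced by that of an actual circuit.

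\section{Preliminaries}

\subsection{Basics of quantum information}

The diamond norm $\norm{\cA}_\diamond$ is the supremum of $\norm{(\id_R\otimes\cA)(X)}_1$ over all $R$ and all $X$ with $\norm{X}_1\leq1$. It is submultiplicative, is unchanged by tensoring with an identity map, and equals $1$ on channels~\cite[Chapter~3]{Watrous}. By H\"older's inequality,
\begin{equation}\label{eq:holder}
 |f_{\cA}(x)|\leq\norm{\cA}_\diamond\qquad\text{for every test }x.
\end{equation}
Ref.~\cite{RCEK} also specifies tests by operators $0\leq E\leq\sigma\otimes I$, with $\sigma$ a state, which are paired with Choi matrices. This is a special case of our definition: write $E=(\sqrt\sigma\otimes I)M(\sqrt\sigma\otimes I)$ with $0\leq M\leq I$, and let $\rho$ be the pure state with vector $\sum_i\sqrt\sigma|i\rangle\otimes|i\rangle$.

We describe gates by their Pauli transfer matrices. Let $P,Q$ range over the $16$ two-qubit Pauli operators. Each $a\in\mathbb{R}^{256}$ defines a Hermiticity-preserving map
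\begin{equation}
 \Lambda_a(X)=\sum_{P,Q}a_{PQ}\,\Tr[QX]\,\frac{P}{4}.
\end{equation}
A two-qubit channel $\Lambda$ equals $\Lambda_a$ for $a_{PQ}=\frac14\Tr[P\Lambda(Q)]$. These coordinates lie in $[-1,1]$, since $\norm{\Lambda(Q)}_1\leq\norm{Q}_1=4$. The map $X\mapsto\Tr[QX]P/4$ multiplies by a unitary, takes a trace, and appends an operator of trace norm $1$, so its diamond norm is at most $1$. Hence
\begin{equation}\label{eq:coordinates}
 \norm{\Lambda_a-\Lambda_b}_\diamond\leq256\max_{P,Q}|a_{PQ}-b_{PQ}|.
\end{equation}

\subsection{Multiplicative weights}

Given a rate $\eta>0$ and cost vectors $m^{(1)},m^{(2)},\dotsc$ indexed by a finite set of experts, Hedge plays the probability vector $p^{(t)}$ with $p_j^{(t)}\propto\exp(-\eta\sum_{s<t}m_j^{(s)})$. We include the standard analysis. It holds for every cost sequence, so $m^{(t)}$ may depend on $p^{(t)}$.

\begin{lemma}[Guarantee for Hedge~\cite{FS,CL06}]\label{lem:hedge}
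Suppose there are at most $K$ experts, where $K\geq2$, and in each round the costs lie in an interval of length $2c>0$. Then, for every $T$ and every probability vector $q$,
\begin{equation}
 \sum_{t=1}^Tm^{(t)}\cdot(p^{(t)}-q)\leq\frac{\ln K}{\eta}+\frac{\eta c^2T}{2}.
\end{equation}
For $\eta=\sqrt{2\ln K/(c^2T)}$, the right-hand side equals $c\sqrt{2T\ln K}$.
\end{lemma}

\begin{proof}
Let $\phi_t(s)=\ln\sum_jp_j^{(t)}\exp(-sm_j^{(t)})$. Then $\phi_t(0)=0$ and $\phi_t'(0)=-m^{(t)}\cdot p^{(t)}$. Moreover, $\phi_t''(s)$ is the variance of the cost under a tilted distribution, and so is at most $c^2$. Thus $\phi_t(\eta)\leq-\eta\,m^{(t)}\cdot p^{(t)}+\eta^2c^2/2$. The sum $\sum_t\phi_t(\eta)$ telescopes to the logarithm of the average over $j$ of $\exp(-\eta\sum_tm_j^{(t)})$. Keeping only the largest term shows that it is at least $-\ln K-\eta\sum_tm^{(t)}\cdot q$. Comparing the two estimates proves the lemma.
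\end{proof}

\section{Online learning upper bounds}

\subsection{Circuits as mixtures of finitely many maps}

From now on, set
\begin{equation}
 \delta=\frac1{256G},\qquad K=\binom n2^G(512G+1)^{256G},\qquad\text{so that}\quad\ln K=\mathcal{O}(G\log(Gn)).
\end{equation}

\begin{lemma}[Rounding a circuit]\label{lem:rounding}
There is a list of at most $K$ Hermiticity-preserving maps $\cA_j$, each with $\norm{\cA_j}_\diamond\leq\e$, whose convex hull contains $\CG$.
\end{lemma}

\begin{proof}
Call $\Lambda_v$ a \emph{grid gate} if every coordinate of $v$ lies in $\delta\mathbb{Z}\cap[-1,1]$ and $\norm{\Lambda_v}_\diamond\leq1+1/G$. List all compositions of $G$ grid gates, on all layouts. There are at most $K$ of them, and each has diamond norm at most $(1+1/G)^G\leq\e$.

Now take a circuit $\cN=\Lambda_G\circ\dotsb\circ\Lambda_1$, leaving the layout implicit. Independently round each coordinate of each gate up or down to a neighboring multiple of $\delta$, with the probabilities that preserve its mean. By \eqref{eq:coordinates}, each rounded gate $\widetilde\Lambda_i$ is within $256\delta=1/G$ of the channel $\Lambda_i$, so it is a grid gate. Composition is linear in each factor, and the factors are independent. Therefore
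\[
 \mathbb{E}\big[\widetilde\Lambda_G\circ\dotsb\circ\widetilde\Lambda_1\big]
 =\mathbb{E}[\widetilde\Lambda_G]\circ\dotsb\circ\mathbb{E}[\widetilde\Lambda_1]=\cN.\qedhere
\]
\end{proof}

The maps $\cA_j$ need not be channels. The next observation lets the learner output circuits nonetheless.

\begin{lemma}[Attainable predictions]\label{lem:interval}
For every test $x$, the set $J(x)=\{f_{\cN}(x):\cN\in\CG\}$ is a compact interval in $[0,1]$.
\end{lemma}

\begin{proof}
For a fixed layout, the $G$-tuples of two-qubit channels form a compact convex set on which $f_{\cN}(x)$ is continuous. Its values therefore form a compact interval. There are finitely many layouts, and all their intervals contain the value $f_{\id}(x)$ of the identity circuit.
\end{proof}

\subsection{Regret and mistake bounds}

\begin{algorithm}[ht]
\caption{Hedge over rounded circuits}\label{alg:main}
\begin{algorithmic}[1]
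\Require A rate $\eta>0$ and the maps $\cA_j$ of Lemma~\ref{lem:rounding}, which serve as the experts.
\For{$t=1,2,\dotsc$}
\State Receive $x_t$ and form $z_t=\sum_jp_j^{(t)}f_{\cA_j}(x_t)$, where $p^{(t)}$ is played by Hedge.
\State Let $y_t$ be the point of $J(x_t)$ nearest to $z_t$. Output $\cN^{(t)}\in\CG$ with $f_{\cN^{(t)}}(x_t)=y_t$.
\State Receive $\ell_t$. If $z_t=y_t$, let $g_t\in[-L,L]$ be a subgradient of $\ell_t$ at $y_t$.
\State If $z_t\neq y_t$, let $g_t=L\operatorname{sign}(z_t-y_t)$.
\State Give Hedge the costs $m_j^{(t)}=g_tf_{\cA_j}(x_t)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret bound for $G$-gate channels]\label{thm:regret}
For all $\eta>0$ and all $T$, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:regret}
 R_T\leq\frac{\ln K}{\eta}+\frac{\eta\,\e^2L^2T}{2}.
\end{equation}
With $\eta=\sqrt{2\ln K/(\e^2L^2T)}$, this gives $R_T\leq\e L\sqrt{2T\ln K}=\mathcal{O}(L\sqrt{TG\log(Gn)})$.
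\end{theorem}

\begin{proof}
Fix $\cN\in\CG$ and let $u_t=f_{\cN}(x_t)\in J(x_t)$. We first check that
\begin{equation}\label{eq:linearize}
 \ell_t(y_t)-\ell_t(u_t)\leq g_t(z_t-u_t).
\end{equation}
If $z_t=y_t$, this is the subgradient inequality. Otherwise $z_t$ lies outside the interval $J(x_t)$, so $y_t$ lies between $z_t$ and $u_t$. The left-hand side is then at most $L|y_t-u_t|\leq L|z_t-u_t|=g_t(z_t-u_t)$.

By Lemma~\ref{lem:rounding}, $\cN=\sum_jq_j\cA_j$ for a probability vector $q$ that does not depend on $t$. The right-hand side of \eqref{eq:linearize} thus equals $m^{(t)}\cdot(p^{(t)}-q)$. By \eqref{eq:holder}, all costs lie in $[-\e L,\e L]$. Sum over $t$ and apply Lemma~\ref{lem:hedge} with $c=\e L$.
\end{proof}

The mistake bound follows by the usual device of learning only from mistakes~\cite{ACHKN,RCEK}.

\begin{corollary}[Mistake bound for $G$-gate channels]\label{cor:mistakes}
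Run Algorithm~\ref{alg:main} with $\eta=2\varepsilon/(3\e^2L^2)$, updating the weights only after $\varepsilon$-mistakes. In the realizable setting, however many rounds are played, the number of $\varepsilon$-mistakes is at most
\begin{equation}
 \frac{9\e^2L^2\ln K}{2\varepsilon^2}=\mathcal{O}\!\left(\frac{L^2G\log(Gn)}{\varepsilon^2}\right).
\end{equation}
\end{corollary}

\begin{proof}
The first $k$ mistaken rounds form an ordinary run of Algorithm~\ref{alg:main}. In each of them the learner loses more than $\varepsilon$ and the target loses at most $\varepsilon/3$. So \eqref{eq:regret} gives $2\varepsilon k/3\leq(\ln K)/\eta+\varepsilon k/3$, that is, $k\leq3(\ln K)/(\eta\varepsilon)$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Extensions}

The last two proofs used only two properties of the class. It lies in the convex hull of a finite list of maps with bounded test values, and its values on each test form a compact interval.

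\begin{remark}[Mixtures]
The convex hull of $\CG$ has the same list and the same intervals as $\CG$. Our learner therefore competes equally well with arbitrary mixtures of $G$-gate circuits. For mixtures of $K'$ known channels, the channels themselves are the list and $z_t=y_t$ always. The argument then becomes that of Ref.~\cite[Theorems~2 and~5]{RCEK} and gives regret $L\sqrt{2T\ln K'}$, with $K'=4^n$ for Pauli channels.
\end{remark}

\begin{remark}[Multi-time processes]
Suppose the $G$ gates are spread over $r$ time steps, and a tester acts on fixed accessible qubits and on its own reference between the steps. The passing probability is still linear in each gate, and is bounded by the product of the gates' diamond norms. A layout now also records the time step of each gate, which multiplies $K$ by at most $r^G$. The proofs above give the same bounds with $\log(Gnr)$ in place of $\log(Gn)$. No theory of strategy norms is required (compare Ref.~\cite[Section~3.3]{RCEK}).
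\end{remark}

\section{Choosing the hypothesis before the test}\label{sec:order}

In Algorithm~\ref{alg:main}, the mixture $\sum_jp_j^{(t)}\cA_j$ is fixed before $x_t$ arrives, but the circuit $\cN^{(t)}$ depends on $x_t$. For a deterministic learner this dependence is necessary.

\begin{proposition}[Deterministic learners must see the test]
Let $n\geq2G+1$. A deterministic learner that chooses $\cN^{(t)}\in\CG$ before seeing $x_t$ can be forced to have $R_T\geq2T/3$ under the absolute loss.
\end{proposition}

\begin{proof}
A circuit for $\cN^{(t)}$ leaves one of the first $2G+1$ qubits untouched. The adversary prepares $|0^n\rangle$, tests whether that qubit comes out as $|1\rangle$, and sets $\ell_t(y)=|y-1|$. The learner loses $1$ in every round. In hindsight, $G$ gates $X\otimes X$ can flip all of these $2G+1$ qubits except the least often tested one. That circuit loses at most $T/(2G+1)\leq T/3$ in total.
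\end{proof}

Randomization removes the obstacle. The following proof specializes the hierarchy of learners of Cesa-Bianchi, Gaillard, Gentile, and Gerchinovitz~\cite{CGGG} to our grid. We claim no novelty for it.

\begin{proposition}[Randomized learners need not see the test]
Both bounds of Theorem~\ref{thm:main} hold for a learner that chooses a finitely supported distribution on $\CG$ before seeing $x_t$, and is charged its expected loss.
\end{proposition}

\begin{proof}
A circuit has coordinates in $[-1,1]^{256G}$. Divide this cube into closed cubes of side $2^{-k}\delta$. A \emph{cell of level $k$} is the set, if nonempty, of circuits with a given layout and with coordinates in a given one of these cubes. There are at most $K$ cells of level $0$, and each cell is the union of at most $2^{256G}$ cells of the next level. Exchanging one gate at a time and using \eqref{eq:coordinates}, two circuits in a cell of level $k$ are within $2^{-k}$ in diamond norm. By \eqref{eq:holder}, their losses differ by at most $L2^{-k}$.

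Give each cell a strategy supported in that cell. At level $\lceil\log_2T\rceil$, play a fixed circuit; this has regret at most $L$ against the cell. At each smaller level $k\geq0$, mix the strategies of the subcells by Hedge, with their expected losses as costs. By Lemma~\ref{lem:hedge} with $c=L2^{-k}/2$, this adds at most $L2^{-k}\sqrt{128\,TG\ln2}\leq10L2^{-k}\sqrt{TG}$ to the regret. Finally, mix the cells of level $0$ by Hedge, with $c=L/2$. Summing along a chain of cells containing the best circuit bounds the regret by
\[
 L\sqrt{\tfrac12T\ln K}+20L\sqrt{TG}+L=\mathcal{O}\big(L\sqrt{TG\log(Gn)}\big).
\]
For mistakes, let $T$ be the least horizon at which this bound is at most $2\varepsilon T/3$, and update only after mistakes. Making $T$ mistakes would produce regret above $2\varepsilon T/3$. Hence there are at most $T-1=\mathcal{O}(L^2G\log(Gn)/\varepsilon^2)$ of them.
\end{proof}

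\begin{thebibliography}{99}

\bibitem{ACHKN} S. Aaronson, X. Chen, E. Hazan, S. Kale, and A. Nayak. Online learning of quantum states. \emph{NeurIPS}, 2018. arXiv:1802.09025.

\bibitem{RCEK} A. Raza, M. C. Caro, J. Eisert, and S. Khatri. Online learning of quantum processes. arXiv:2406.04250, 2024.

\bibitem{RST1} A. Rakhlin, K. Sridharan, and A. Tewari. Online learning via sequential complexities. \emph{J. Mach. Learn. Res.} 16, 2015.

\bibitem{RST2} A. Rakhlin, K. Sridharan, and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. \emph{Probab. Theory Relat. Fields} 161, 2015.

\bibitem{Caro} M. C. Caro, H.-Y. Huang, M. Cerezo, K. Sharma, A. Sornborger, L. Cincio, and P. J. Coles. Generalization in quantum machine learning from few training data. \emph{Nat. Commun.} 13, 4919, 2022.

\bibitem{BGGSZ} A. Bansal, I. George, S. Ghosh, J. Sikora, and A. Zheng. Online learning of a panoply of quantum objects. \emph{Quantum Mach. Intell.} 7, 78, 2025. arXiv:2406.04245.

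\bibitem{Wang} Y. Wang. Sequential capacity of quantum processes with finite memory. arXiv:2610.02068, 2026.

\bibitem{CL99} N. Cesa-Bianchi and G. Lugosi. On prediction of individual sequences. \emph{Ann. Statist.} 27, 1999.

\bibitem{GG} P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. \emph{COLT}, 2015. arXiv:1502.07697.

\bibitem{CGGG} N. Cesa-Bianchi, P. Gaillard, C. Gentile, and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. \emph{COLT}, 2017. arXiv:1702.08211.

\bibitem{FS} Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{J. Comput. Syst. Sci.} 55, 1997.

\bibitem{CL06} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{KW} J. Kivinen and M. K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. \emph{Inf. Comput.} 132, 1997.

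\bibitem{CO} A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. \emph{COLT}, 2018.

\bibitem{KMB} B. Koczor, J. Morton, and S. Benjamin. Probabilistic interpolation of quantum rotation angles. arXiv:2305.19881, 2023.

\bibitem{Bu} K. Bu, D. E. Koh, L. Li, Q. Luo, and Y. Zhang. Effects of quantum resources on the statistical complexity of quantum circuits. arXiv:2102.03282, 2021.

\bibitem{TS} R. Tomioka and T. Suzuki. Spectral norm of random tensors. arXiv:1407.1870, 2014.

\bibitem{Watrous} J. Watrous. \emph{The Theory of Quantum Information}. Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
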